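# Identification of multiple edge disconnections in a generically weighted consensus network: one observed agent suffices, with optimal delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies permanent edge disconnections in a directed discrete-time consensus network of $N$ agents. Measurements are noise-free, and the initial state is known or reconstructed before the first fault. Any number of edges may fail, at unknown and possibly different times, provided that the surviving graph is strongly connected. For all weights outside a proper algebraic set, we prove that observing any single agent identifies every failed edge, from every non-consensus initial state. The optimal worst-case delay is exactly $N-1+d$, where $d$ is the number of steps needed to reach an observed agent from the head of the edge. Each failure time is determined to within $N-2$ steps, which is also optimal. For a single disconnection and arbitrary admissible weights, we give a necessary and sufficient identifiability condition and a polynomial-time algorithm.

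## I. Introduction

In a consensus network, each agent repeatedly corrects its state using the states of its neighbours [8]. If some links fail and the graph stays strongly connected, agreement is still reached, but usually on a different value. A supervisor would therefore like to locate the failed links quickly, while observing few agents.

Much of the literature compares two fixed topologies. Battistelli and Tesi [2] and Patil, Tesi and Trenn [10] describe the states from which a topology change is invisible. Fattore and Valcher [3] characterise the changes that are visible in the full state from every non-consensus state, and also treat higher-order agents. Rahimian, Ajorlou and Aghdam [12] study a weaker property: the outputs must differ for some, and hence almost every, initial state. For that property, Zhang, Xia, Zhang and Shang [13] give graph conditions for the generic isolability of simultaneous failures. Rahimian and Preciado [7] locate a single link in continuous time, by relating its distance from the sensors to jumps in the output derivatives. Unknown switching times are studied for general switched systems in [5].

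The closest work is that of Parlangeli and Valcher [9], who identify one disconnected edge from every non-consensus state. Their sufficient conditions require discernibility from the healthy network, and that competing faulty networks share no eigenvalue other than $1$. With all states measured, their procedure takes at most $3N-1$ steps [9, Proposition 8]. With partial measurements they also assume observability [9, Proposition 11], give no time bound, and leave the design of an efficient algorithm open.

We improve these results in two ways.

- For one disconnection and arbitrary admissible weights, Proposition 1 gives a necessary and sufficient condition, with unknown fault time. It leads to an efficient algorithm.
- For generic weights, Theorem 3 removes the spectral, discernibility and observability hypotheses. It allows any number of faults, with no minimum time between them, as long as the graph stays strongly connected. It also gives the exact worst-case delay for every graph, set of observed agents and pattern of faults. With all states measured, this delay is $N-1$.

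Section II describes the model, and Section III treats a single disconnection. The main theorem is stated in Section IV and proved in Section V, with two lemmas deferred to the Appendix. Section VI contains an example.

The proof uses ear decompositions of digraphs [1] and the classical method of proving a generic rank bound by specialising parameters [4], [6]. For related genericity results on Laplacian spectra, see [11]. The difficulty here is that the same weights occur at every step, on and off the diagonal, and in both of the systems being compared.

**Notation.** $[k,n]$ is the set of integers from $k$ to $n$. The vector $\mathbf e_i$ is the $i$-th canonical vector, $\mathbf 1$ is the all-ones vector, and $\langle\mathbf 1\rangle$ is its span. An edge $(u,v)$ carries information from $u$ to its head $v$. Paths have no repeated vertices and may have length zero. *Step $t$* is the update from time $t$ to time $t+1$.

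## II. Problem setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, with $\mathcal V=[1,N]$ and $N>2$. Each edge $f=(u,v)$ has a *gain* $a_f$, the product of its weight and the coupling strength. Set $B_f:=\mathbf e_v(\mathbf e_u-\mathbf e_v)^\top$. The healthy network has state matrix $A:=I+\sum_f a_fB_f$.

**Assumption 1.** $\mathcal G$ is strongly connected, the gains are positive, and the gains entering each vertex have sum less than $1$.

A *schedule* $\tau$ assigns to each edge a failure time $\tau_f\in\mathbb Z_+\cup\{\infty\}$. The network then evolves as

$$
\mathbf x(t+1)=\Big(I+\sum_{f:\,t<\tau_f}a_fB_f\Big)\mathbf x(t),\qquad \mathbf y(t)=C\mathbf x(t),\tag{1}
$$

where $C$ selects the states of $p\ge1$ observed agents. The following assumption is used in Sections IV and V.

**Assumption 2.** The edges with $\tau_f=\infty$ form a strongly connected graph on $\mathcal V$.

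The supervisor knows the graph, the gains and $\mathbf x(0)$, but not $\tau$. Knowledge of $\mathbf x(0)$ corresponds to the requirement in [9] that faults occur after the transient of a dead-beat observer. It is automatic if $(A,C)$ is observable and no edge fails in the first $N-1$ steps.

## III. Identifying a single edge disconnection

Let $\mathcal F\subseteq\mathcal E$ be a set of candidate edges, at most one of which fails. Write $A_e:=A-a_eB_e$, and let $d_e$ be the distance in $\mathcal G$ from the head of $e$ to the nearest observed agent.

**Definition 1.** $\mathcal F$ is *identifiable* if the following holds whenever an edge $e\in\mathcal F$ fails while the state is outside $\langle\mathbf 1\rangle$. The output differs from the healthy output, and from every output produced from the same $\mathbf x(0)$ by the failure of another edge of $\mathcal F$, at any time.

### A. A necessary and sufficient condition

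**Proposition 1.** *Under Assumption 1, $\mathcal F$ is identifiable if and only if both of the following hold:*

*a) for every $(r,h)\in\mathcal F$, the rows $(\mathbf e_r-\mathbf e_h)^\top A^k$, $k\in[0,N-1]$, have rank $N-1$;*

*b) for all distinct $e,f\in\mathcal F$ with $\delta:=d_e-d_f\ge0$, the matrix obtained by stacking*

$$
C\big(A_e^{k+\delta}-A_f^kA^\delta\big),\qquad k\in[0,2N-1],\tag{2}
$$

*has rank $N-1$.*

*Proof.* Both matrices annihilate $\mathbf 1$. Suppose that $e=(r,h)$ fails, and let $\hat{\mathbf x}$ be the healthy trajectory. Let $\tau_e^*$ be the first time $t\ge\tau_e$ with $\hat x_r(t)\ne\hat x_h(t)$. If there is no such time, the fault has no effect.

Otherwise, the trajectory is the one produced by a failure at $\tau_e^*$. Its deviation from $\hat{\mathbf x}$ is driven by inputs along $\mathbf e_h$, and is first nonzero at time $\tau_e^*+1$. Since $A$ is nonnegative, $CA^k\mathbf e_h$ is zero for $k<d_e$ and nonzero for $k=d_e$. Hence the residual $\mathbf y-C\hat{\mathbf x}$ is first nonzero at time

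$$
t_a=\tau_e^*+1+d_e.\tag{3}
$$

By the Cayley–Hamilton theorem, every fault in Definition 1 is therefore detected if and only if a) holds.

Assume a), and suppose that failures of $e$ and $f$ give the same output, with a nonzero residual. By (3), $\tau_f^*=\tau_e^*+\delta$. Then $\hat{\mathbf x}(\tau_e^*)\notin\langle\mathbf 1\rangle$ is annihilated by (2), so b) fails.

Conversely, suppose that (2) annihilates some $\mathbf x\notin\langle\mathbf 1\rangle$. By Cayley–Hamilton, it does so for all $k\ge0$. Starting from $\mathbf x$, a failure of $e$ at time $0$ and a failure of $f$ at time $\delta$ give the same output for $t\ge\delta$. For $t\le\delta\le d_e$, both outputs equal the healthy one. Thus $\mathcal F$ is not identifiable. ∎

**Remark 2.** Condition a) is the discernibility condition of [9, Proposition 3]. The remaining hypotheses of [9, Proposition 11] imply b). Indeed, if (2) annihilates $\mathbf x$, spectral separation forces the common output to be constant from time $\delta$ on. Observability then gives $A_e^\delta\mathbf x=A^\delta\mathbf x\in\langle\mathbf 1\rangle$. The failure of $e$ is thus undetected, so $\mathbf x\in\langle\mathbf 1\rangle$ by a). Section VI shows that a) and b) can hold even when the faulty networks have identical spectra.

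### B. How to identify the disconnected edge

Wait for the first time $t_a$ at which the residual is nonzero. For each $f\in\mathcal F$, simulate a failure of $f$ at time $t_a-1-d_f$. Discard $f$ if this time is negative, or as soon as the simulated output differs from the measured one.

By (3), an edge survives exactly as long as some failure time of that edge explains the data. No method can therefore exclude it sooner. Under a) and b), only the true edge remains at time $t_a+2N-2$. Each simulation has at most $3N$ steps, so the total cost is $O(N|\mathcal E|^2)$ arithmetic operations.

## IV. Identifying any number of edge disconnections

Let $d_\tau(h,t)$ be the least length of a path from $h$ to an observed agent whose $i$-th edge, for every $i$, is still working under $\tau$ at step $t+i-1$. Under Assumption 2, $d_\tau(h,t)\le N-p$. If all failures have occurred by time $t$, it is the distance in the surviving graph.

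Consider two schedules $\tau,\tau'$, and let $\mathbf y,\mathbf y'$ be their outputs from the same $\mathbf x(0)$. For an edge $e=(r,h)$ with $\tau_e\ne\tau'_e$, set

$$
\theta:=\min\{\tau_e,\tau'_e\},\qquad T:=\theta+N-1+d_\tau(h,\theta+N-1).\tag{4}
$$

**Theorem 3.** *For every strongly connected $\mathcal G$ there is a nonzero polynomial $\Phi$ in the gains with the following properties. Let the nonempty set of observed agents be arbitrary, let $\tau$ satisfy Assumption 2, let $\tau'$ be any schedule, and let $\tau_e\ne\tau'_e$.*

*i) If $\Phi(a)\ne0$ and $|\tau_e-\tau'_e|\ge N-1$, then for every $\mathbf x(0)\notin\langle\mathbf 1\rangle$ there is $t\le T$ with $\mathbf y(t)\ne\mathbf y'(t)$.*

*ii) For all gains, if $\tau'$ differs from $\tau$ only at $e$, there is $\mathbf x(0)\notin\langle\mathbf 1\rangle$ with $\mathbf y(t)=\mathbf y'(t)$ for all $t<T$. If also $|\tau_e-\tau'_e|\le N-2$, the two state trajectories from this $\mathbf x(0)$ coincide at all times.*

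*Moreover, $(A,C)$ is observable whenever $\Phi(a)\ne0$.*

The gains with $\Phi(a)\ne0$ form an open, dense subset of full measure of those allowed by Assumption 1. The proof is given in Section V.

Consider the following rule: at time $t$, report $e$ if $e$ fails in every schedule that reproduces $\mathbf y(0),\dots,\mathbf y(t)$. Failures at times $t$ or later do not affect these data. The rule is therefore a finite test, and it never reports a working edge.

**Corollary 4.** *Let Assumptions 1 and 2 hold, with $\Phi(a)\ne0$ and $\mathbf x(0)\notin\langle\mathbf 1\rangle$. The rule reports each failed edge $e=(r,h)$ with delay at most*

$$
N-1+d_\tau(h,\tau_e+N-1).
$$

*For no such schedule and edge can a rule that never reports a working edge guarantee a smaller delay for all non-consensus initial states. The whole output determines each failure time to within $N-2$ steps, and this bound cannot be lowered.*

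*Proof.* For the delay, apply i) to all schedules with $\tau'_e=\infty$, and apply ii) with $\tau'_e=\infty$. For the failure times, use i), and then ii) with $\tau'_e=\tau_e+N-2$. ∎

The delay is thus at most $2N-1-p$. Under the same hypotheses, the algorithm of Section III-B identifies a single failed edge within the optimal $N-1+d_e$ steps.

**Remark 5.** Genericity cannot be dropped, because special weights produce undetectable faults [9, Section IV.A]. Neither can Assumption 2. On the cycle $1\to2\to\dots\to N\to1$, observe agent $N$ and take $\mathbf x(0)=\mathbf e_1$. A failure at time $0$ of either $(1,2)$ or $(N-1,N)$ gives zero output, whatever the gains.

## V. A rank estimate and the proof of Theorem 3

The difference of the two outputs is linear in $\mathbf x(0)$, and we must show that this linear map has rank $N-1$. To argue by induction, we allow more general measurements and an auxiliary input.

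### A. Configurations

**Definition 2.** A *configuration* consists of the following data.

1. A directed graph without loops, possibly with parallel edges, with a distinguished edge $e=(r,h)$. The other edges are called *ordinary*. Every vertex can be reached from $h$ or $r$ along ordinary edges.
2. A path $P$ of ordinary edges $f_i=(s_{i-1},s_i)$, $i\in[1,d]$, from $s_0=h$ to $s_d=s$, with $d\ge0$.
3. Two schedules $\tau,\tau'$ and a time $\theta\in\mathbb Z_+$. Ordinary edges never fail in $\tau$. Their failure times in $\tau'$ are arbitrary, except that
$$
\tau'_{f_i}>\theta+i,\qquad i\in[1,d].\tag{5}
$$
The pair $(\tau_e,\tau'_e)$ is either $(\infty,\theta)$ (*type I*) or $(\theta,\infty)$ (*type II*).
4. A *test* $(b,J)$, where $b>\theta+d$ is an integer and $J$ is a finite set of integers greater than $b$.

Let $\mathbf x,\mathbf x'$ be the two trajectories from a common initial state, and put $\xi:=\mathbf x-\mathbf x'$. The *rows* of the configuration, ordered by time, are

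$$
\xi_s(t),\quad t\in[1,b],\qquad\qquad x_s(t)-x_s(t-1),\quad t\in J.\tag{6}
$$

Rows of the first kind are called *difference rows*. All signals are considered up to a fixed, sufficiently large horizon.

A pair of signals $(w,w')$ is *free*, with threshold $t_0\ge0$, if:

- the values of $w$ are independent variables;
- $w'(t)=w(t)$ for $t\le t_0$;
- each later value of $w'$ is a linear combination, with fixed real coefficients, of the values of $w$ up to time $t_0$.

Let $R$ be the set of vertices that reach $h$ along ordinary edges, including $h$. A configuration may carry one *probe*, at a vertex $u\in R\cup\{r\}$. This is a free pair defined for $t\ge1$, whose values $w(t)$ and $w'(t)$ are added to $x_u(t)$ and $x'_u(t)$, respectively. We also write $w(0):=x_u(0)$.

The rows are linear forms in the initial state and the probe values, with coefficients polynomial in the gains. The *rank* of the configuration is their maximum rank over all real gains. It is attained outside a proper algebraic set. Deleting an ordinary edge amounts to setting its gain to zero, so it cannot increase the rank.

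The *leading index* of a row is the largest $t$ for which the coefficient of $w(t)$ is a nonzero polynomial. A row whose leading index exceeds those of all earlier rows raises the rank by one.

Set

$$
\rho:=b+|J|-\theta-d,\qquad m:=|R\setminus\{r\}|.
$$

For type II with a probe at $r$, set

$$
\beta:=\min\Big\{b-d,\ \min_{i\in[1,d]}(\tau'_{f_i}-i),\ \max\{t_0,\theta\}+1\Big\},\qquad c:=\beta-\theta-1\ge0.\tag{7}
$$

Put $c:=\infty$ for every other probe, and $c:=0$ if there is no probe.

### B. The rank estimate

**Proposition 6.** *i) Every configuration has rank at least $\min\{\rho,m+c\}$.*

*ii) A configuration with a probe at a vertex of $R$ has rank at least $\rho$.*

*Proof.* We use induction on the *size*, defined as the number of edges plus $d$. Part ii) is contained in i), except for type II with a probe at $r\in R$. Lemma 8 in the Appendix deduces that case from i) for configurations of no larger size. It is therefore enough to prove i), assuming both parts for smaller sizes.

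**Pruning.** Put $U:=\{h\}$ if $r$ lies on $P$ and $d\ge2$, and $U:=\{h,r\}$ otherwise. Give each vertex outside $U$ a *parent edge*. For $s_i$ this is $f_i$. For a vertex off $P$, it is the last edge of a shortest ordinary path to it from $\{s_0,\dots,s_d,r\}$. Following parent edges backwards always leads to $U$.

Start with $S:=\{h\}$. While $S\ne R$, choose an ordinary edge $(v,u)$ with $v\notin S$ and $u\in S$. Follow parent edges back from $v$ to the first vertex $u_0\in S\cup U$. This gives an *ear*

$$
u_0\to v_1\to\dots\to v_l\to u.\tag{8}
$$

Here $v_l=v$, unless $v=r\in U$, in which case $l=0$. Add all vertices of the ear to $S$. At each stage $S$ contains the parents of its members, and its members reach $h$ through the ears built so far.

Delete everything except $e$, $P$ and the ears. This leaves a configuration with the same $R$, $\rho$ and $c$.

If the last ear has an inner vertex on $P$, then $s$ was not in $S$ before that ear, so no ear ends at $s$. In that case $f_d$ is the only edge entering $s$. The same holds if $d\ge1$ and there are no ears. The following cases are therefore exhaustive.

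**Case 1: there is an ear, and the last one has no inner vertex on $P$.** Its inner vertices differ from $r$ and meet no other edge. None of its edges lies in $P$; for $l=0$ this is because $r\in U$ has no outgoing edge in $P$.

Removing this ear gives a smaller configuration, in which $m$ has decreased by at most $l$. The end vertex $u$, and all remaining vertices of $R\setminus\{r\}$, still reach $h$. By induction, this configuration satisfies i), and it has rank at least $\rho$ with any probe at $u$. Lemma 7 in the Appendix now gives the claim.

**Case 2: there are no ears and $d=0$.** The graph consists of $e$ alone, and $m=1$. Without a probe,

$$
\xi_h(\theta+1)=\pm a_e(1-a_e)^\theta\big(x_r(0)-x_h(0)\big).
$$

So the rank is at least $1$, with or without a probe. If there is a probe, consider the $\rho$ rows with time $t>\theta$.

- For a probe at $h$, a difference row with $t\le t_0$ has leading index $t-1$. Every other row has leading index $t$. The rank is at least $\rho$.
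- For a probe at $r$ and type I, every row has leading index $t-1$. The rank is at least $\rho$.
- For a probe at $r$ and type II, the rows with $t\le\min\{b,t_0+1\}$ have leading index $t-1$. If $t_0\ge\theta$, there are $\beta-\theta=m+c$ of them. If $t_0<\theta$, then $m+c=1$.

**Case 3: Case 1 does not apply, $d\ge1$, and $f_d$ is the only edge entering $s$.** Write $o:=s_{d-1}$ and $\mu:=a_{f_d}$. Put $b_1:=\min\{b,\tau'_{f_d},t_0\}$ if there is a probe at $s$, and $b_1:=\min\{b,\tau'_{f_d}\}$ otherwise. For $t\in[1,b_1]$,

$$
\xi_s(t)=(1-\mu)\xi_s(t-1)+\mu\,\xi_o(t-1).\tag{9}
$$

For $\mu\ne0$, the first $b_1$ rows therefore span the same space as $\xi_o(t)$, $t\le b_1-1$. Let $k:=b-b_1+|J|$ be the number of remaining rows.

If $b_1>\theta+d$, define the *shortened configuration* by keeping the graph, ending $P$ at $o$, and using the test $(b_1-1,\emptyset)$. It is smaller, and its parameters are $\rho-k$, $m$ and at least $c-k$. The inequality $b_1>\theta+d$ can fail only for a probe at $s$, and then $k\ge\rho$.

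*Case 3a: there is a probe at $s$ or at $o$.* The first $b_1$ rows involve only indices below $b_1$. For a probe at $o$, each remaining row at time $t$ has leading index $t-1$.

For a probe at $s$, a remaining difference row with $t\le t_0$ has $t>\tau'_{f_d}$. It satisfies

$$
\xi_s(t)=\xi_s(t-1)+\mu\big(x_o(t-1)-x_s(t-1)\big),
$$

and so has leading index $t-1$. Every other remaining row has leading index $t$.

In both situations each of the $k$ remaining rows raises the rank. If $k\ge\rho$ we are done. Otherwise the shortened configuration gives rank at least $k+\min\{\rho-k,m+c-k\}$.

*Case 3b: there is no probe at $s$ or $o$, and either $k=0$ or $e=(s,o)$.* If $k=0$, apply induction to the shortened configuration. If $e=(s,o)$, then $U$ is the vertex set of $P$. Since Case 1 does not apply, there are no ears. So there are only two vertices and no probe, and $m+c=1$. The shortened configuration again suffices.

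*Case 3c: all remaining situations.* Since $x'_s$ is constant on $[b_1,b]$, the test is equivalent to $(b_1,J_1)$, where $J_1:=J\cup[b_1+1,b]\ne\emptyset$. Let $t^*:=\max J_1$.

Merge $s$ into $o$, discard loops, end $P$ at $o$, and use the test $(b_1-1,J_1\setminus\{t^*\})$. The edge $e$ does not become a loop, so this is a smaller configuration. Its parameters are $\rho-1$, at least $m-1$, and $c$. Fix gains attaining its rank. We show that, for large $\mu$, the original rank is larger by at least one.

Take as unknowns the probe values, $\mathbf x(t)$ for $t<t^*$, and $\mathbf x'(t)$ for $t<b_1$. Impose $\mathbf x'(0)=\mathbf x(0)$, the update equations of all vertices other than $s$, and

$$
\begin{aligned}
x_o(t)-x_s(t)&=\mu^{-1}\big(x_s(t+1)-x_s(t)\big), && t\le t^*-2,\\
x_o(t^*-1)&=x_s(t^*-1),\\
x'_s(t)=x_s(t),\quad x'_o(t)&=x_o(t), && t<b_1,\\
x_s(t)&=x_s(t-1), && t\in J_1\setminus\{t^*\}.
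\end{aligned}
$$

For $\mu\ne0$, the kernel of the original rows embeds in the solution space of this system. This follows from (9) and from the vanishing of the row at time $t^*$.

If $\mu^{-1}$ is replaced by $0$, the equations force $x_s=x_o$ and $x'_s=x'_o$. They then describe exactly the kernel of the merged configuration. The nullity of a matrix cannot increase under a sufficiently small perturbation. Hence, for large $\mu$, the original kernel has dimension at most that of the merged one.

The original configuration has one more variable. Its rank is therefore at least $1+\min\{\rho-1,m-1+c\}$. ∎

### C. Proof of Theorem 3

**Part ii).** Along the trajectory of $\tau$, impose the $N-2$ linear conditions

$$
x_r(t)=x_h(t),\qquad t\in[\theta,\theta+N-3].
$$

They have a solution $\mathbf x(0)\notin\langle\mathbf 1\rangle$. The edge $e$ contributes nothing during these steps. So the two trajectories agree up to time $\theta+N-2$, and forever if $|\tau_e-\tau'_e|\le N-2$.

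In general, their difference follows the dynamics of $\tau$, with inputs at $h$ from time $\theta+N-1$ on. Edges never recover, so waiting or making detours cannot speed up an input. By the definition of $d_\tau$, no input reaches an observed agent before time $T$.

**Part i).** It suffices to treat one observed agent $s$, because we can choose one that attains the minimum in $d_\tau$.

*Step 1: for fixed $\tau,\tau',e,s$, the rows $\xi_s(t)$, $t\le T$, have generic rank $N-1$.* They annihilate $\mathbf 1$, so only the lower bound needs proof. Let $P=(f_1,\dots,f_d)$ be a path attaining $d=d_\tau(h,\theta+N-1)$. Delete all edges except $e$, those of $P$, and those that never fail in $\tau$.

A shortest path from $h$ to $s$ in the remaining graph avoids $e$, and can use $f_i$ only as its $j$-th edge with $j\le i$. It is thus allowed in the definition of $d_\tau$. Hence $P$ is a shortest path.

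It follows that the status of $f_i$ from step $\theta+N-1+i$ on does not affect agent $s$ by time $T$. Neither does the status of $e$ from step $\theta+N-1$ on. We may therefore replace every $\tau_{f_i}$, and the larger of $\tau_e,\tau'_e$, by $\infty$.

If now $\tau_e=\infty$, split $e$ into two parallel copies with the same failure times, one ordinary and one distinguished. Their gains add, so the family of systems is unchanged. Otherwise, distinguish $e$ itself. In both cases the ordinary edges form a strongly connected graph.

If (5) fails, let $i$ be the largest index minimising $\tau'_{f_i}-i$. Delete the distinguished edge, split $f_i$ in the same way, and distinguish one of its copies. Replace $\theta$ by $\tau'_{f_i}$, and $P$ by its part after $f_i$. Then (5) holds, and $\theta+d$ has not increased.

With the test $(T,\emptyset)$, we now have a configuration with $\rho\ge N-1$ and $m=N-1$. Proposition 6 gives the claim.

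*Step 2: one polynomial serves all schedules.* Put $T^*:=2N(2|\mathcal E|+3)$. Only finitely many matrices arise in Step 1 with $T\le T^*$. Choose a nonzero minor of order $N-1$ from each. Let $\Phi$ be the product of these minors and of the determinants of all matrices

$$
A_K:=I+\sum_{f\in K}a_fB_f,\qquad K\subseteq\mathcal E.
$$

These determinants equal $1$ at $a=0$, so $\Phi$ is a nonzero polynomial. Assume $\Phi(a)\ne0$. Then i) holds whenever $T\le T^*$.

We first show that $(A_K,\mathbf e_s^\top)$ is observable for every $s$ and every strongly connected $(\mathcal V,K)$. Let $\tau$ equal $\infty$ on $K$ and $0$ elsewhere, let $\tau'\equiv0$, and take $e\in K$. Here $T\le2N-2$. An unobservable state gives zero output under both schedules. It therefore lies in $\langle\mathbf 1\rangle$, and so is zero. This also proves the last assertion of the theorem.

Now take a counterexample to i) with $T$ minimal. Then $T>T^*$, so $\theta>2N(2|\mathcal E|+2)$. The two schedules have at most $2|\mathcal E|$ finite failure times in total. Hence there is $t_1\ge1$ such that $[t_1+1,t_1+2N]$ precedes $\theta$ and contains none of them.

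Suppose that some edge has failed by time $t_1$ in only one schedule. Its two failure times differ by more than $2N$, and its value in (4) is at most $t_1+2N-2<T$. This contradicts minimality.

Both networks therefore use the same strongly connected graph during the steps $t_1,\dots,t_1+2N$. Observability gives $\mathbf x(t_1)=\mathbf x'(t_1)$. This state is outside $\langle\mathbf 1\rangle$, because every update matrix is invertible and fixes $\mathbf 1$. Restarting at time $t_1$ gives a counterexample with $T-t_1$ in place of $T$, again a contradiction. ∎

## VI. An illustrative example

Take the cycle $1\to2\to3\to1$ with gains $1/4$. Add the edges $e=(3,2)$ and $f=(2,1)$ with gains $1/2$. Observe agent $1$, and let $\mathcal F=\{e,f\}$. Then $d_e=1$, $d_f=0$ and

$$
A=\frac14\begin{bmatrix}1&2&1\\1&1&2\\0&1&3\end{bmatrix}.
$$

The two faulty networks differ by a cyclic relabelling of the agents. They have the same spectrum, so [9, Proposition 11] does not apply.

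Condition a) of Proposition 1 holds, since

$$
(\mathbf e_3-\mathbf e_2)^\top A=\tfrac14[-1\ \ 0\ \ 1],\qquad(\mathbf e_2-\mathbf e_1)^\top A=\tfrac14[0\ \ {-1}\ \ 1].
$$

Condition b) holds, since

$$
C(A_e^2-A_fA)=\tfrac1{16}[0\ \ 2\ \ {-2}],\qquad C(A_e^3-A_f^2A)=\tfrac1{64}[2\ \ 12\ \ {-14}].
$$

Let $\mathbf x(0)=\mathbf e_1$, and let $e$ fail at time $0$. The residual vanishes up to time $2$. At time $3$ the output is $12/64$, while the healthy value is $8/64$. The algorithm simulates a failure of $f$ at time $2$, obtains $10/64$, and discards $f$. Thus $e$ is identified with delay exactly $N-1+d_e=3$.

## VII. Conclusions

For generic directed weights and a known non-consensus initial state, any one agent suffices to identify every sequence of permanent disconnections that preserves strong connectivity. The optimal worst-case delay is $N-1$ plus the travel time to the nearest observed agent. Additional sensors improve it only by shortening that travel time.

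For a single fault, the optimal delay is attained in polynomial time. For an unrestricted number of faults, the rule of Section IV is an exhaustive search, and no efficient implementation is claimed. Noisy measurements, intermittent faults, and weights constrained to be symmetric are not covered by the genericity result.

## Appendix: Two technical lemmas

**Lemma 7.** *Suppose that a configuration contains an ear (8) of ordinary edges, none of them in $P$. Suppose that its inner vertices lie off $P$, differ from $r$, and meet no other edge. Define the reduced configuration by removing the edges and inner vertices of the ear. Assume that it has rank at least $\rho$ with any probe at $u$, in place of the existing probe if there is one.*

*a) If the original configuration has a probe at an inner vertex, its rank is at least $\rho$.*

*b) Otherwise its rank is at least $\min\{\rho,\nu+l\}$, where $\nu$ is the rank of the reduced configuration with the existing probe, if any.*

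*Proof.* Let $\mu_i$ be the gain entering $v_i$, and let $\varepsilon$ be the gain of the last edge. For $l=0$, set $\varepsilon=0$. For $l\ge1$, use the variables $z_i:=\varepsilon x_{v_i}$ and $z'_i:=\varepsilon x'_{v_i}$, and rescale a probe at an inner vertex in the same way. The rows remain polynomial in $\varepsilon$, so it suffices to bound their rank at $\varepsilon=0$.

At $\varepsilon=0$ the ear receives nothing from $u_0$. It adds $z_l(t)$ to $x_u(t+1)$. It adds $z'_l(t)$ to $x'_u(t+1)$ as long as its last edge works in $\tau'$.

We first show that freeness propagates along the ear. Suppose that $(z_{i-1},z'_{i-1})$ is free with threshold $t_0$, and that $\mu_i\ne0$ is fixed. The recursion

$$
z_i(t+1)=(1-\mu_i)z_i(t)+\mu_iz_{i-1}(t)
$$

is an invertible triangular change of variables from $z_i(0),z_{i-1}(0),z_{i-1}(1),\dots$ to $z_i(0),z_i(1),\dots$. Let $g$ be the edge entering $v_i$. Then $z'_i=z_i$ up to time $\min\{t_0+1,\tau'_g\}$, and later values of $z'_i$ depend only on the values of $z_i$ up to that time. So $(z_i,z'_i)$ is free. Likewise, a free pair at $v_l$ produces a probe at $u$.

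a) If the probe is at $v_i$, take $\mu_i=0$ and the later $\mu_j$ nonzero. Then $z_i,z'_i$ are the running sums of the probe signals, and form a free pair. This gives a probe at $u$, so the rank is at least $\rho$.

b) We fix nonzero values of $\mu_l,\dots,\mu_1$, in this order. Suppose that $\mu_{i+1},\dots,\mu_l$ are fixed. Let $M_i$ consist of the columns of the reduced configuration and those of the variables $z_{i+1}(0),\dots,z_l(0)$. It does not depend on $\mu_1,\dots,\mu_i$. Suppose that its generic rank, as the gains of the reduced configuration vary, is less than $\rho$.

The column of $z_i(0)$ is generated by the signals

$$
z_i(t)=(1-\mu_i)^t,\qquad z'_i(t)=(1-\mu_i)^{\min\{t,\tau'_g\}},
$$

where $g$ is the edge entering $v_i$. By the Vandermonde determinant, as $\mu_i\ne0$ varies these span all pairs $\big(\zeta(t),\zeta(\min\{t,\tau'_g\})\big)$. With $\zeta$ arbitrary, this is a free pair.

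Hence the possible new columns, together with $M_i$, span a space containing all columns of the reduced configuration with a certain probe at $u$. For generic gains of the reduced configuration, this space has dimension at least $\rho$. Some $\mu_i\ne0$ therefore raises the rank. Repeating the argument for each $i$ proves b). ∎

**Lemma 8.** *Consider a configuration of type II with a probe at $r\in R$. If Proposition 6 i) holds for all configurations of no larger size, then its rank is at least $\rho$.*

*Proof.* Choose an ordinary path $Q$ from $r$ to $h$ with the fewest edges outside $P$. Let $L\ge1$ be its length. Keep only $Q$, $P$ and $e$. This is a configuration with $m\ge L$.

A piece of $Q$ that leaves $P$ at $s_i$ and next meets it at $s_j$ has $j<i$, since otherwise it could be replaced by part of $P$. Consequently:

(∗) Every walk from $h$ to $s$ uses each $f_i$, and not before its $i$-th step.

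Truncate the test to its first $\beta+d+L-1$ rows, if it has more. This does not change $\beta$, and it replaces $\rho$ by $\min\{\rho,L+c\}$. By Proposition 6 i), these rows have at least that rank. The further rows number $\rho-L-c$, if this is positive, and have times

$$
t\ge\beta+d+L.\tag{10}
$$

It suffices to show that each of them has a leading index that is at least $\beta$ and larger than those of all earlier rows.

We examine only the coefficients of $w(t')$ with $t'\ge\beta$. Since $\beta>\theta$, the edge $e$ plays no part in them in the first system. Let $\ell\le L+d$ be the ordinary distance from $r$ to $s$.

If $\beta>t_0$, these variables do not enter the second system. A row at time $t$ then contains none of them if $t-\ell<\beta$, and has leading index $t-\ell$ otherwise. This proves the claim.

Assume now $\beta\le t_0$. Then $\beta=b-d$, or $\beta=\tau'_{f_i}-i$ for some $i$. By (∗), a change in $x'_h$ after time $\beta$ cannot affect $x'_s$ by time $b$. So $e$ may be ignored in the second system too.

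We assign to each row a lag $q(t)$ with two properties. The row contains no $w(t')$ with $t'\ge\beta$ and $t'>t-q(t)$. If $t-q(t)\ge\beta$, its leading index is $t-q(t)$.

For the rows with $t\in J$, and the difference rows with $t-\ell>t_0$, take $q(t):=\ell$. The variable $w(t-\ell)$ reaches these rows only through the first system.

In the other difference rows, only probe values up to time $t_0$ matter, and these are the same in both systems. Expand the products of the matrices $I+\sum a_fB_f$. Each nonzero term is a *word*, which takes a token from $r$ to $s$. At each step the token does one of three things:

- it waits, with factor $1$;
- it moves along an edge $f$, with factor $a_f$;
- it stays at the head of an edge $f$, with factor $-a_f$.

Call a letter *dead* if its edge has failed in $\tau'$ at that step. The coefficient of $w(t-q)$ is the sum of the words of length $q$ that end at time $t$ and contain a dead letter. Let $q(t)\ge\ell$ be the least length of such a word, or $\infty$ if there is none.

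The shortest such words do not cancel. Deleting a wait or a stay moves the earlier letters later, which keeps dead letters dead. By minimality, a shortest word thus consists either of moves only, with positive sign, or of moves and one stay, with negative sign. The two kinds have no monomial in common. Indeed, the edge multisets of all walks from $r$ to $s$ have the same in-degree minus out-degree at each vertex, and one extra edge changes these differences. So $q(t)$ has the two required properties.

Shifting a word later also keeps dead letters dead. The rows assigned lag $\ell$ above come last. Hence $q(t)$ is nonincreasing along the rows, and $t-q(t)$ is strictly increasing.

It remains to check that $t-q(t)\ge\beta$ under (10). This is clear if $q(t)=\ell$. For a difference row, (10) gives $b>\beta+d$, so $\beta=\tau'_{f_i}-i$ for some $i$. The word that follows $Q$ and then $P$, ending at time $t$, uses $f_i$ at step $t-d+i-1\ge\tau'_{f_i}$. It contains a dead letter, so $q(t)\le L+d$, as required. ∎
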